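\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{cite}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\setlist[enumerate,1]{label=(\roman*)}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{property}{Property}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LPN}{\textbf{LP}$_N$}

\begin{document}

\title{Sharp Inconsistency Results for Partial Information Decomposition: Which Atoms Can Stay Non-negative?}
\author{Claude}
\date{Autonomous unpublished manuscript}
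\maketitle

\begin{abstract}
We determine exactly which atoms of a Partial Information Decomposition (PID) of finite-valued variables can be kept non-negative under the target chain rule and re-encoding invariance. Matthias, Makkeh, Wibral and Gutknecht showed that not all of them can. Each atom defines a cut of the hypercube of source collections, and we prove that negative values can be confined to a given set of atoms if and only if the edges left uncut by these atoms form a forest. We then count the atoms that must be negative on some distribution. For $n\geq 3$ sources, the minimum is exactly $n$ if no atom vanishes identically, and it is attained by a PID in which only the unique informations are ever negative. The minimum is exactly $n-2$ among PIDs that treat the sources symmetrically, and it is $n-O(\log^* n)$ with neither assumption. If the chain rule is replaced by the identity property, the minimum drops to two for every $n\geq4$.
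\end{abstract}

\section{Introduction}

Partial Information Decomposition (PID) divides the information that $n$ sources provide about a target into atoms, one for each way in which a piece of information can be accessible from collections of sources~\cite{williams2010,gutknecht2021}. Shannon's theory does not fix the values of the atoms, so further principles are needed, and some of the most natural ones conflict.

One such conflict concerns the chain rule in the target, proposed for PID by Bertschinger et al.~\cite{bertschinger2013}. Strengthening a theorem of Finn and Lizier~\cite{finn2018}, Matthias et al.~\cite{matthias2025} proved that a PID with this chain rule cannot have only non-negative atoms if it is invariant under re-encodings of the variables. They also showed that two boundary conditions on pairwise redundancy can take the place of non-negativity, and they extended the theorem of Rauh et al.~\cite{rauh2014}, which concerns the identity property instead of the chain rule. Since then, Liardi et al.~\cite{liardi2026} have set out a conflict between the chain rule and monotonicity of redundancy, and Gutknecht~\cite{gutknecht2026} has shown that a chain rule in the sources also forces negative atoms when $n\geq3$.

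These theorems tell us that some atom is negative. They do not tell us which atoms, or how many. A researcher who wants the chain rule might accept negative values for a few atoms, say the fully redundant and the fully synergistic one, provided that all others can be read as amounts of information. The argument of~\cite{matthias2025} does not exclude this: for every $n$, it stops applying as soon as the fully redundant atom alone is allowed to be negative. Nor does it exclude the opposite possibility, that almost all of the doubly exponentially many atoms must change sign.

Our main theorem decides every such question for finite-valued variables. An atom separates the source collections that have access to it from those that do not, and so cuts certain edges of the $n$-dimensional cube. Under the target chain rule and re-encoding invariance, \emph{negative values can be confined to a set of atoms exactly when these atoms cut every cycle of the cube} (Theorem~\ref{thm:forest}). The counterexample of~\cite{matthias2025} corresponds to a single square. We also determine which of the non-negative atoms are then forced to vanish identically (Theorem~\ref{thm:zeros}).

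From these two results we obtain the number of atoms that must be negative on some distribution (Theorem~\ref{thm:count}). For $n\geq3$, its minimum is $n$ if no atom vanishes identically, $n-2$ if instead the sources are treated symmetrically, and at least $n-2\log^*n-6$ in general. With five sources, for example, $7574$ of the $7579$ atoms can be non-negative in a PID that uses all of them, and $7575$ cannot. Finally, we show that the second inconsistency of~\cite{matthias2025} behaves differently. Under re-encoding invariance, the independent identity property costs exactly one atom for all $n\geq3$, and the identity property exactly two for all $n\geq4$ (Theorem~\ref{thm:id}).

\section{Background}

All random variables take finitely many values, and information is measured in bits. The sources are $\bS=(S_1,\ldots,S_n)$ with $n\geq2$, and the target is $T$. For $\ba\subseteq[n]:=\{1,\ldots,n\}$ we write $S_\ba=(S_i)_{i\in\ba}$ and $I(\ba;T)=I(S_\ba;T)$. The indicator of a statement is $\one[\,\cdot\,]$, and $\log^*n$ is the number of applications of $\log_2$ needed to reduce $n$ to at most $1$.

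\subsection{Partial Information Decomposition}

We work in the framework of~\cite{gutknecht2021,matthias2025}. A \emph{parthood distribution} is a monotone function $f:\mathcal{P}([n])\to\{0,1\}$ with $f(\emptyset)=0$ and $f([n])=1$. These functions form the set $\B_n$.

\begin{definition}[Partial Information Decomposition]
A PID assigns real numbers $\Pi(f;T)$, $f\in\B_n$, to every joint distribution of $(\bS,T)$ in such a way that
\begin{equation}\label{eq:consistency}
I(\ba;T)=\sum_{f\in\B_n}\Pi(f;T)\,f(\ba)\qquad\text{for all }\ba\subseteq[n].
\end{equation}
The atom $f$ is \emph{signed} if $\Pi(f;T)<0$ for at least one distribution.
\end{definition}

For any functional $\Phi(T)$ of the distribution of $(\bS,T)$, we write $\Phi(T\mid Z)$ for the average over $z$ of its values under the conditional distributions given $Z=z$. The pairwise redundancy $I_\cap(\{i\},\{j\};T)$ is the sum of the atoms with $f(\{i\})=f(\{j\})=1$.

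A specific atom may be named by listing the minimal sets on which $f$ equals $1$, as in $\{1\}\{2,3\}$. Three families will recur:
\[
x_i(\ba):=\one[i\in\ba],\qquad u_\bb(\ba):=\one[\ba\supseteq\bb],\qquad \theta_k(\ba):=\one[|\ba|\geq k].
\]
Here $x_i$ is the unique information of $S_i$, $\theta_1$ is the fully redundant atom, and $\theta_n$ is the fully synergistic one.

If $m:\mathcal{P}([n])\to\mathbb{Z}$ is monotone with $m(\emptyset)=0$, let $\lambda_f(m)$ be the number of integers $t\geq1$ with $\one[m\geq t]=f$. Summing the level sets of $m$ gives
\begin{equation}\label{eq:levels}
m=\sum_{f\in\B_n}\lambda_f(m)\,f,\qquad \lambda_f(m)\geq0.
\end{equation}

\subsection{The Source Cube}

The \emph{source cube} $Q_n$ is the graph with vertex set $\mathcal{P}([n])$ and an edge $e=(\ba,i)$ between $\ba$ and $\ba\cup\{i\}$ for each $i\notin\ba$. For such an edge and a function $h$ on the vertices, put
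\[
\Delta_eh:=h(\ba\cup\{i\})-h(\ba),\qquad I_e(T):=I(S_i;T\mid S_\ba).
\]
We say that $f\in\B_n$ \emph{cuts} $e$ if $\Delta_ef=1$. Taking differences in~\eqref{eq:consistency} yields
\begin{equation}\label{eq:edge}
I_e(T)=\sum_{f\text{ cuts }e}\Pi(f;T).
\end{equation}
A \emph{maximal chain} is a path of $n$ edges from $\emptyset$ to $[n]$. Each $f\in\B_n$ cuts exactly one edge of each maximal chain.

\begin{definition}[Uncut Graph]
For $N\subseteq\B_n$, the graph $G_N$ consists of all vertices of $Q_n$ and of those edges that no member of $N$ cuts.
\end{definition}

\section{Candidate Properties}

Each property below is required for all distributions. The first relaxes local positivity, which is the case $N=\emptyset$.

\begin{property}[Local Positivity outside $N$ (\LPN)]
$\Pi(f;T)\geq0$ for all $f\in\B_n\setminus N$.
\end{property}

\begin{property}[Target Chain Rule (\textbf{TCR})]
$\Pi(f;(T_1,T_2))=\Pi(f;T_1)+\Pi(f;T_2\mid T_1)$ for all $f\in\B_n$.
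\end{property}

This is equivalent to the chain rule for redundant information, and to that for any other PID-inducing concept~\cite[Proposition~7]{matthias2025}. Our results therefore do not depend on the concept from which a PID is built.

\begin{property}[Re-encoding Invariance (\textbf{REI})]
The atoms are unchanged when the values of the target, or of any individual source, are relabelled by a map that is injective on the support.
\end{property}

As in~\cite{matthias2025}, several of our lower bounds need only the special case $\Pi(f;(T_1,T_2))=\Pi(f;(T_2,T_1))$, which we call \emph{swap invariance} (\textbf{SI}).

The next three properties enter only when we count signed atoms.

\begin{property}[Non-degeneracy (\textbf{ND})]
No atom is zero for all distributions.
\end{property}

\begin{property}[Source Symmetry (\textbf{SYM})]
Permuting the sources permutes the atoms accordingly.
\end{property}

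\begin{property}[Null Source (\textbf{NS})]
If $S_k$ is constant, then $\Pi(f;T)=0$ for every $f$ that cuts an edge of the form $(\ba,k)$.
\end{property}

A PID violating \textbf{ND} declares that one of the kinds of information it distinguishes never occurs. \textbf{SYM} says that the numbering of the sources is immaterial, and \textbf{NS} that access to information never depends on a constant. We use \textbf{NS} only as an additional feature of one construction.

\begin{property}[Identity Property (\textbf{ID})~\cite{harder2013}]
$I_\cap(\{i\},\{j\};(S_i,S_j))=I(S_i;S_j)$ for all $i\neq j$.
\end{property}

The \emph{independent identity property} (\textbf{IID})~\cite{ince2017} requires this only when $S_i$ and $S_j$ are independent.

\section{Inconsistency Results}

We first characterize the sets $N$ for which \LPN, \textbf{TCR} and \textbf{REI} are compatible (Section~\ref{sec:forest}), and then the atoms that these properties force to vanish (Section~\ref{sec:zeros}). Section~\ref{sec:count} derives the minimum number of signed atoms, and Section~\ref{sec:id} does the same for the identity property.

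\subsection{The Forest Criterion}\label{sec:forest}

Every cycle of $G_N$ gives rise to bounds of the kind that local positivity imposes on pairwise redundancy.

\begin{Lemma}[Cycle bounds]\label{lem:cycle}
Assume \LPN. Let $e\neq e'$ be edges of a cycle $C$ in $G_N$, and let $\Phi(T)$ be the sum of the atoms that cut both $e$ and $e'$. Then
\begin{equation}\label{eq:cycle}
\max\Bigl\{0,\;I_e(T)-\sum_{c\in C\setminus\{e,e'\}}I_c(T)\Bigr\}\;\leq\;\Phi(T)\;\leq\;\min\{I_e(T),I_{e'}(T)\}.
\end{equation}
The same bounds hold with every term conditioned on a variable $Z$.
\end{Lemma}

\begin{proof}
An atom that cuts an edge of $C$ lies outside $N$ and is therefore non-negative. Hence $\Phi(T)\geq0$, and the upper bound holds because $\Phi(T)$ is a partial sum of~\eqref{eq:edge} for both $e$ and $e'$.

If $f$ cuts $e$, it must change its value a second time along the cycle. So every atom in the sum~\eqref{eq:edge} for $I_e(T)$ also occurs in $\Phi(T)$ or in the sum for some $I_c(T)$ with $c\in C\setminus\{e,e'\}$. This gives the remaining bound. Averaging each of these linear inequalities over $z$ gives the conditional versions.
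\end{proof}

To obtain a contradiction from a cycle, we follow Finn and Lizier~\cite{finn2018} and Matthias et al.~\cite{matthias2025} in applying the chain rule to a bit and a parity. The parity is placed at the top of the cycle. In the absence of cycles, we build a PID from a spanning tree.

\begin{thm}[Forest criterion]\label{thm:forest}
Let $n\geq2$ and $N\subseteq\B_n$. The following are equivalent:
\begin{enumerate}
\item $G_N$ is a forest.
\item Some PID satisfies \LPN, \textbf{TCR} and \textbf{REI}.
\item Some PID satisfies \LPN, \textbf{TCR} and \textbf{SI}.
\end{enumerate}
If they hold, the atoms in (ii) can be chosen as fixed linear combinations of the terms $I(\ba;T)$.
\end{thm}

\begin{proof}
The implication (ii) $\Rightarrow$ (iii) is immediate.

\smallskip
\noindent\textbf{(iii) $\Rightarrow$ (i).}
Suppose that $G_N$ contains a cycle $C$, and let $\bb$ be a vertex of $C$ of maximum cardinality. The two edges of $C$ at $\bb$ have the form
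\[
e=(\bb\setminus\{i\},i),\qquad e'=(\bb\setminus\{j\},j),\qquad i\neq j.
\]
Let $\Phi$ be as in Lemma~\ref{lem:cycle}. Being a fixed sum of atoms, it obeys the chain rule and is swap invariant. Take the sources to be independent fair bits, and let $P:=\bigoplus_{k\in\bb}S_k$.

\emph{Step 1: The order $(S_j,P)$.} Since $j\in\bb\setminus\{i\}$, the upper bounds give
\[
\Phi(S_j)\leq I(S_i;S_j\mid S_{\bb\setminus\{i\}})=0,\qquad
\Phi(P\mid S_j)\leq I(S_j;P\mid S_{\bb\setminus\{j\}},S_j)=0.
\]
Hence $\Phi((S_j,P))\leq0$.

\emph{Step 2: The order $(P,S_j)$.} We have $I(\ba;P)=u_\bb(\ba)$, and $\bb$ is the only vertex of $C$ that contains $\bb$. Thus $I_e(P)=1$, while $I_c(P)=0$ for all $c\in C\setminus\{e,e'\}$. The lower bounds give $\Phi(P)\geq1$ and $\Phi(S_j\mid P)\geq0$. Hence $\Phi((P,S_j))\geq1$, which contradicts \textbf{SI}.

\smallskip
\noindent\textbf{(i) $\Rightarrow$ (ii).}
Extend $G_N$ to a spanning tree $\mathcal{T}$ of $Q_n$. For each edge $e\in\mathcal{T}$, let $h_e$ be the function on the vertices with $h_e(\emptyset)=0$ and $\Delta_ch_e=\one[c=e]$ for all $c\in\mathcal{T}$. It is constant on each of the two components of $\mathcal{T}-e$, so its values are two consecutive integers. Moreover,
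\begin{equation}\label{eq:tree}
I(\ba;T)=\sum_{e\in\mathcal{T}}I_e(T)\,h_e(\ba),
\end{equation}
because both sides vanish at $\emptyset$ and have the same increments along $\mathcal{T}$.

Put $r:=\sum_{f\in N}f$ and $m_e:=h_e+2r$. We have $\Delta_cr=0$ for $c\in G_N$ and $\Delta_cr\geq1$ for every other edge of $Q_n$. Therefore
\begin{equation}\label{eq:slack}
\Delta_cm_e=\one[c=e]\quad\text{for }c\in G_N,\qquad \Delta_cm_e\geq1\quad\text{for }c\notin G_N.
\end{equation}
So $m_e$ is monotone, and by~\eqref{eq:levels} there are numbers $\gamma_{e,f}\geq0$ with $m_e=\sum_f\gamma_{e,f}\,f$. For any such choice of numbers, define
\begin{equation}\label{eq:linearPID}
\Pi(f;T):=\sum_{e\in\mathcal{T}}\bigl(\gamma_{e,f}-2\cdot\one[f\in N]\bigr)\,I_e(T).
\end{equation}
Then $\sum_f\Pi(f;T)f=\sum_eI_e(T)(m_e-2r)$, which is $I(\,\cdot\,;T)$ by~\eqref{eq:tree}. Thus~\eqref{eq:linearPID} is a PID. It inherits \textbf{TCR} and \textbf{REI} from the terms $I_e$. For $f\notin N$ all its coefficients are non-negative, which gives \LPN.
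\end{proof}

For $n=2$ the cube is a square, so any one of the four atoms can absorb all negative values. For larger $n$ it is not enough to cut all squares. If $n=3$, the fully redundant and the fully synergistic atom together cut every square, but they leave the hexagon formed by the singletons and pairs. The compromise considered in the introduction is therefore impossible.

\subsection{Atoms That Are Forced to Vanish}\label{sec:zeros}

An atom that cuts two edges of $G_N$ is bounded by two different conditional mutual informations. The next lemma shows that no non-zero invariant quantity with a chain rule can be bounded in this way. Its proof uses the target chain rule to condition on sources; a related link between the two kinds of conditioning is established in~\cite[Section~6]{gutknecht2026}.

\begin{Lemma}[Two-edge lemma]\label{lem:two}
Let $\Phi$ be a real functional of the distribution of $(\bS,T)$ that obeys the target chain rule and is re-encoding invariant. Let $e=(\ba,i)$ and $e'=(\bb,j)$ be distinct edges. If $\Phi(T)=0$ whenever $I_e(T)=0$ or $I_{e'}(T)=0$, then $\Phi$ vanishes identically.
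\end{Lemma}

\begin{proof}
\emph{Step 1: Conditioning.} Suppose that $I_e(Z)=I_e(Z\mid T)=0$. The second equality means that $I_e(Z)$ vanishes under each conditional distribution given $T=t$. Hence $\Phi(Z)=\Phi(Z\mid T)=0$. Expanding both sides of $\Phi((T,Z))=\Phi((Z,T))$ by the chain rule gives
\begin{equation}\label{eq:cond}
\Phi(T)=\Phi(T\mid Z).
\end{equation}

\emph{Step 2: $\Phi(T)$ depends only on the distribution of $(S_{\ba\cup\{i\}},T)$.} Re-encode the sources outside $\ba\cup\{i\}$ as elements of $\mathbb{Z}_q$ for some large $q$. Let $Z=(Z_k)_{k\notin\ba\cup\{i\}}$ be a uniformly distributed vector over $\mathbb{Z}_q$, independent of $(\bS,T)$. Define new sources by $S_k':=S_k+Z_k$ for $k\notin\ba\cup\{i\}$ and $S_k':=S_k$ otherwise, and write $\Phi'$ for $\Phi$ evaluated with these sources.

Since $Z$ is independent of $(S'_{\ba\cup\{i\}},T)$, Step~1 gives $\Phi'(T)=\Phi'(T\mid Z)$. Given $Z=z$, the system $(\bS',T)$ is a re-encoding of $(\bS,T)$, so $\Phi'(T\mid Z)=\Phi(T)$. Thus $\Phi(T)=\Phi'(T)$. But the new sources outside $\ba\cup\{i\}$ are jointly uniform and independent of $(S_{\ba\cup\{i\}},T)$. Two systems with the same distribution of $(S_{\ba\cup\{i\}},T)$, treated with the same $q$, therefore yield the same distribution of $(\bS',T)$ and the same value of $\Phi$.

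\emph{Step 3: Using the second edge.} Suppose first that $\ba\cup\{i\}\neq\bb\cup\{j\}$. Exchanging $e$ and $e'$ if necessary, we find $k\in\bb\cup\{j\}$ outside $\ba\cup\{i\}$. Replace $S_k$ by a constant if $k=j$, and by a copy of $T$ if $k\in\bb$. By Step~2 this does not change $\Phi(T)$, and it makes $I_{e'}(T)=0$. Hence $\Phi(T)=0$.

If $\ba\cup\{i\}=\bb\cup\{j\}$, then $i\neq j$ and so $j\in\ba$. Step~1 applies to $Z=S_\ba$ and gives $\Phi(T)=\Phi(T\mid S_\ba)$. Given $S_\ba$, the source $S_j$ is constant, so $I_{e'}$ vanishes under each conditional distribution. Again $\Phi(T)=0$.
\end{proof}

\begin{thm}[Forced zeros]\label{thm:zeros}
Let $G_N$ be a forest and let $g\in\B_n\setminus N$. The atom $g$ vanishes identically in every PID satisfying \LPN, \textbf{TCR} and \textbf{REI} if and only if it cuts at least two edges of $G_N$.
\end{thm}

\begin{proof}
If $g$ cuts distinct edges $e,e'$ of $G_N$, then~\eqref{eq:edge} and \LPN{} give $0\leq\Pi(g;T)\leq\min\{I_e(T),I_{e'}(T)\}$, and Lemma~\ref{lem:two} applies.

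Otherwise we use the construction~\eqref{eq:linearPID}. Let $e$ be the edge of $G_N$ cut by $g$, or any edge of $\mathcal{T}$ if there is none. By~\eqref{eq:slack}, the function $m_e-g$ is monotone. For this $e$ we may therefore choose $\gamma_{e,f}=\lambda_f(m_e-g)+\one[f=g]$. The resulting PID has $\Pi(g;T)\geq I_e(T)$, which is positive for some distributions.
\end{proof}

For three sources, the two theorems single out one decomposition.

\begin{cor}\label{cor:three}
For $n=3$, exactly one PID satisfies \textbf{TCR} and \textbf{REI} and has at most one signed atom. With $\{i,j,k\}=\{1,2,3\}$, it is given by
\begin{align*}
\Pi(\{i\}\{j,k\};T)&=I(S_i;T),\\
\Pi(\{i,j\}\{i,k\};T)&=I(S_i;T\mid S_j,S_k),\\
\Pi(\{1,2\}\{1,3\}\{2,3\};T)&=I(\bS;T)-\sum_{i=1}^3\bigl(I(S_i;T)+I(S_i;T\mid S_{[3]\setminus\{i\}})\bigr),
\end{align*}
and its other eleven atoms are zero.
\end{cor}

\begin{proof}
Such a PID satisfies \LPN{} for some $N=\{f_0\}$. If $f_0$ vanishes on a pair, the square below that pair is uncut. If $f_0$ equals $1$ on a singleton, the square above that singleton is uncut. Theorem~\ref{thm:forest} thus forces $f_0=\theta_2$. In this case $G_N$ consists of the two disjoint stars at $\emptyset$ and $[3]$, so a PID exists.

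A parthood distribution is determined by its values on singletons and pairs, that is, by which of the six edges of $G_N$ it cuts. Only $\theta_2$ cuts none. Those that cut exactly one are $\{i\}\{j,k\}$, for the edge $(\emptyset,i)$, and $\{i,j\}\{i,k\}$, for the edge $(\{j,k\},i)$. All others vanish by Theorem~\ref{thm:zeros}. The stated values now follow from~\eqref{eq:edge} and from~\eqref{eq:consistency} with $\ba=[3]$.
\end{proof}

\subsection{The Number of Signed Atoms under the Target Chain Rule}\label{sec:count}

Since an atom cuts only one edge of a maximal chain, we have
\begin{equation}\label{eq:chain}
|N|\geq n-s\qquad\text{if some maximal chain has at most $s$ edges in $G_N$.}
\end{equation}
The following lemma supplies such a chain for an arbitrary forest. The proposition after it supplies an example that matches our strongest lower bound.

\begin{Lemma}[Chains avoiding a forest]\label{lem:logstar}
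For every forest $F\subseteq Q_n$, some maximal chain has at most $2\log^*n+6$ edges in $F$.
\end{Lemma}
\begin{proof}
See Appendix~\ref{app:logstar}.
\end{proof}

\begin{prop}\label{prop:unique}
For every $n\geq2$, there is a PID satisfying \textbf{TCR}, \textbf{REI}, \textbf{ND}, \textbf{SYM} and \textbf{NS} whose signed atoms are exactly the unique informations $x_1,\ldots,x_n$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:unique}.
\end{proof}

\begin{thm}[Number of signed atoms]\label{thm:count}
Let $n\geq3$, and let $N$ be the set of signed atoms of a PID satisfying \textbf{TCR} and \textbf{REI}.
\begin{enumerate}
\item If the PID satisfies \textbf{ND}, then $|N|\geq n$. Equality is attained with $N=\{x_1,\ldots,x_n\}$.
\item If the PID satisfies \textbf{SYM}, then $|N|\geq n-2$. Equality is attained with $N=\{\theta_2,\ldots,\theta_{n-1}\}$.
\item In every case, $|N|\geq n-2\log^*n-6$.
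\end{enumerate}
Part (i) also holds for $n=2$. The lower bounds in (ii) and (iii) hold with \textbf{SI} in place of \textbf{REI}.
\end{thm}

\begin{proof}
The PID satisfies \LPN, so $G_N$ is a forest by Theorem~\ref{thm:forest}.

\emph{(i)} Let $(\ba,i)$ and $(\bb,j)$ be distinct edges of $G_N$. If neither $\ba\cup\{i\}\subseteq\bb$ nor $\bb\cup\{j\}\subseteq\ba$, then $g:=\max\{u_{\ba\cup\{i\}},u_{\bb\cup\{j\}}\}$ cuts both edges. In particular $g\notin N$, and $g$ vanishes identically by Theorem~\ref{thm:zeros}, contrary to \textbf{ND}. So of any two edges of $G_N$, one lies entirely below the other, and all of them lie on a single maximal chain.

The chain that adds the sources in the reverse order meets this chain only in $\emptyset$ and $[n]$. As $n\geq2$, it has no edge in $G_N$, and~\eqref{eq:chain} gives $|N|\geq n$. Proposition~\ref{prop:unique} attains the bound.

\emph{(ii)} Under \textbf{SYM}, the set $N$ and the graph $G_N$ are invariant under permutations of $[n]$. For each $k$, the graph $G_N$ therefore contains either all or none of the edges between sets of sizes $k$ and $k+1$. For $1\leq k\leq n-2$, these edges form a graph of minimum degree at least two, which contains a cycle. So $G_N$ contains none of them, and~\eqref{eq:chain} applies with $s=2$.

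For $N=\{\theta_2,\ldots,\theta_{n-1}\}$, the edges of $G_N$ form two disjoint stars. Take the PID given by Theorem~\ref{thm:forest} and average it over the $n!$ renumberings of the sources. The average satisfies \textbf{SYM}, \textbf{TCR} and \textbf{REI}, and it satisfies \LPN{} because each $\theta_k$ is fixed by all permutations. By the lower bound, every member of $N$ is signed.

\emph{(iii)} Combine Lemma~\ref{lem:logstar} with~\eqref{eq:chain}.
\end{proof}

\subsection{The Number of Signed Atoms under the Identity Property}\label{sec:id}

Theorem~2 of~\cite{matthias2025}, which extends~\cite{rauh2014}, states that for $n\geq3$ no PID satisfies local positivity, \textbf{IID} and \textbf{REI}. In contrast to the chain rule, the identity property does not force a growing number of signed atoms.

\begin{thm}[Signed atoms under the identity property]\label{thm:id}
Among PIDs satisfying \textbf{REI}, the minimum number of signed atoms is
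\begin{enumerate}
\item one under \textbf{IID}, for every $n\geq3$;
\item two under \textbf{ID}, for every $n\geq4$.
\end{enumerate}
Both minima are attained by PIDs that also satisfy \textbf{ND} and \textbf{SYM}.
\end{thm}

\begin{proof}
The constructions are given in Appendix~\ref{app:id}, and the lower bound in (i) is the theorem just quoted. For the lower bound in (ii), we add a fourth source to the XOR example of~\cite{bertschinger2013,rauh2014}.

Suppose that a PID satisfies \textbf{ID} and \textbf{REI} and that all atoms other than some $f_0$ are non-negative. For $q:\B_n\to\mathbb{R}$, put $L(q):=\sum_f\Pi(f;T)q(f)$. It suffices to find a distribution and a function $q\geq0$ with $q(f_0)=0$ and $L(q)<0$.

Let $A_v(f):=1-f(\{v\})$. If $v\neq w$ and the variables $(S_v,S_w)$ and $T$ determine each other, then \textbf{ID} and \textbf{REI} give
\begin{equation}\label{eq:idzero}
L(A_vA_w)=H(S_v,S_w)-H(S_v)-H(S_w)+I(S_v;S_w)=0.
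\end{equation}
For distinct indices $i,j,k,l$ to be chosen, let $S_i,S_j$ be independent fair bits, $S_k:=S_i\oplus S_j$ and $T:=(S_i,S_j)$. Let the sources outside $\{i,j,k,l\}$ be constant. With $s:=A_i+A_j+A_k$, equations~\eqref{eq:consistency} and~\eqref{eq:idzero} give
\[
L(1)=2,\qquad L(s)=3,\qquad L\bigl(\tbinom{s}{2}\bigr)=0,
\]
whatever $S_l$ is. The function $\kappa(s):=1-s+\binom s2$ has the values $1,0,0,1$ at $s=0,1,2,3$.

\emph{Case 1: $f_0\neq\theta_1$.} Take $S_l:=T$ and $q:=\kappa(s)+A_l(2-s)$. Then $L(A_l)=0$, and $L(A_ls)=0$ by~\eqref{eq:idzero}, so $L(q)=-1$. When $A_l=1$, the values of $q$ at $s=0,1,2,3$ are $3,1,0,0$. Hence $q\geq0$. The set $U:=\{v:f_0(\{v\})=0\}$ is non-empty. If $|U|\geq3$, choose $i,j,l\in U$. If $|U|\leq2$, choose $\{i,j,k\}\supseteq U$. Either way, $q(f_0)=0$.

\emph{Case 2: $f_0=\theta_1$.} Take $S_l$ constant, and put
\[
s'(f):=\sum_{v\in\{i,j,k\}}\bigl(1-f(\{v,l\})\bigr),\qquad q:=A_l-s'+\tbinom s2.
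\]
Then $L(q)=2-3+0=-1$ and $q(\theta_1)=0$. If $s'=0$, clearly $q\geq0$. If $s'\geq1$, monotonicity of $f$ gives $A_l=1$ and $s\geq s'$, so $q\geq\kappa(s')\geq0$.
\end{proof}

\section{Discussion}

Theorem~\ref{thm:forest} shows exactly how far the main theorem of~\cite{matthias2025} can be strengthened by exempting atoms from local positivity. Table~\ref{tab:counts} collects the resulting counts, together with those for the identity property.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Properties besides \textbf{REI} & Range & Minimum number & Signed atoms in the example\\
\midrule
\textbf{TCR}, \textbf{ND} & $n\geq2$ & $n$ & $x_1,\ldots,x_n$\\
\textbf{TCR}, \textbf{SYM} & $n\geq3$ & $n-2$ & $\theta_2,\ldots,\theta_{n-1}$\\
\textbf{TCR} & $n\geq3$ & $n-O(\log^*n)$ & $\theta_2,\ldots,\theta_{n-1}$\\
\textbf{ID} & $n\geq4$ & $2$ & $\theta_1,\theta_2$\\
\textbf{IID} & $n\geq3$ & $1$ & $\theta_2$\\
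\bottomrule
\end{tabular}
\caption{The minimum number of atoms that are negative on some distribution.}
\label{tab:counts}
\end{table}

Three limitations should be noted. First, the third row is not exact. Without \textbf{ND} or \textbf{SYM}, we have only shown that the minimum lies between $n-2\log^*n-6$ and $n-2$. Second, our results concern signs. They do not bound the size of the negative values, and they do not assert that all signed atoms are negative on the same distribution. Third, our constructions serve to show that the lower bounds are sharp. We claim no operational interpretation for them, and further axioms may force more signed atoms.

\paragraph{Local Positivity.}
Negative atoms are often read as misinformation~\cite{finn2018,makkeh2021}. Our results show how widely such a reading must apply. By the proof of Theorem~\ref{thm:count}(ii), a PID with \textbf{TCR}, \textbf{REI} and \textbf{SYM} has, for each $k=2,\ldots,n-1$, a signed atom that becomes accessible when a $k$th source is added to some $k-1$ others. Negativity thus occurs at every intermediate order. On the other hand, no particular atom is forced to be signed: the sets $\{x_1,\ldots,x_n\}$ and $\{\theta_1,\ldots,\theta_n\}$ are disjoint, and each cuts every edge of the cube.

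\paragraph{Target Chain Rule and Identity Property.}
Under local positivity, \textbf{TCR} implies \textbf{ID}~\cite{bertschinger2013,matthias2025}, so for $n\geq3$ the inconsistency involving the chain rule can be derived from the one involving the identity property. Table~\ref{tab:counts} shows that this derivation captures only a small part of the conflict. Two signed atoms accommodate the identity property for any number of sources, whereas a non-degenerate PID with the chain rule needs one for each source.

\section{Conclusion}

For finite-valued variables, the target chain rule and re-encoding invariance allow negative values to be confined to a set of atoms precisely when that set cuts every cycle of the source cube. Almost all atoms can therefore remain non-negative, including all atoms other than the unique informations. The number of exceptions must nevertheless grow linearly with the number of sources, and its minimum is exactly $n$ if no atom vanishes identically.

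\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:logstar}}\label{app:logstar}

\begin{proof}
Let $m:=\lceil n/2\rceil$ and $\ell:=\log^*n$. Let $d(\ba)$ be the least number of edges of $F$ on an increasing path from $\emptyset$ to $\ba$. For $1\leq j\leq m$ and $t\geq1$, put
\[
R_{j,t}:=\{\ba:|\ba|=j,\ d(\ba)\geq t\},\qquad y_{j,t}:=\frac{|R_{j,t}|}{j\binom nj}.
\]
Then $y_{j,t}\leq1/j$, and $y_{1,t}=0$ for $t\geq2$.

\emph{Step 1: A recursion.} Let $t\geq2$ and $2\leq j\leq m$, and consider the $j|R_{j,t}|$ edges whose upper end lies in $R_{j,t}$. All their lower ends lie in $R_{j-1,t-1}$. At most $(n-j+1)|R_{j-1,t}|$ of these edges have their lower end in $R_{j-1,t}$. Along each of the others $d$ increases, so they belong to $F$. They thus form a forest on the vertex set $R_{j,t}\cup R_{j-1,t-1}$, and
\[
j|R_{j,t}|\leq(n-j+1)|R_{j-1,t}|+|R_{j,t}|+|R_{j-1,t-1}|.
\]
Subtract $|R_{j,t}|$ and divide by $(j-1)j\binom nj=(j-1)(n-j+1)\binom n{j-1}$. Since $n-j+1\geq m$, this gives $y_{j,t}\leq y_{j-1,t}+y_{j-1,t-1}/m$. Hence
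\begin{equation}\label{eq:rec}
y_{j,t}\leq\frac1m\sum_{k=1}^{j-1}y_{k,t-1}\qquad(t\geq2,\ 1\leq j\leq m).
\end{equation}

\emph{Step 2: Each increase of $t$ takes a logarithm.} Suppose that $y_{k,t-1}\leq3w/m$ for all $k\leq m$, where $w\geq1$. Using also $y_{k,t-1}\leq1/k$ in~\eqref{eq:rec}, we obtain
\[
m\,y_{j,t}\leq\int_0^m\min\Bigl\{\frac{3w}m,\frac1x\Bigr\}\,dx=1+\ln(3w)\leq2.1+0.7\log_2w\leq3\max\{1,\log_2w\}.
\]
So the same assumption holds for $t$, with $w$ replaced by $\max\{1,\log_2w\}$. For $y_{k,1}$ it holds with $w=n$. After $\ell$ steps we reach $w=1$, that is, $y_{j,\ell+1}\leq3/m$ for all $j\leq m$.

\emph{Step 3: Meeting in the middle.} Induction on $s$ in~\eqref{eq:rec} now gives $y_{j,\ell+1+s}\leq3\binom{j-1}{s}/m^{s+1}$. For $s=3$ and $j\leq m$,
\[
\frac{|R_{j,\ell+4}|}{\binom nj}=j\,y_{j,\ell+4}\leq\frac{3j}{m^4}\binom{j-1}{3}<\frac12.
\]
Thus more than half of the sets of size $m$ can be reached from $\emptyset$ by an increasing path with at most $\ell+3$ edges in $F$. Apply the same bound with $j=\lfloor n/2\rfloor$ to the image of $F$ under complementation. It shows that more than half of the sets of size $m$ have an increasing path to $[n]$ with at most $\ell+3$ edges in $F$. Some set has both properties, and its two paths form the required chain.
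\end{proof}

\subsection{Proof of Proposition~\ref{prop:unique}}\label{app:unique}

As in~\cite{finn2018,makkeh2021}, we obtain the chain rule by subtracting a posterior quantity from the corresponding prior one. We use a function $V_f$ of the source distribution and set
\begin{equation}\label{eq:jensen}
\Pi(f;T):=V_f(p_\bS)-\sum_tp(t)\,V_f(p_{\bS\mid T=t}).
\end{equation}
This expression telescopes over the components of a target, so it satisfies \textbf{TCR}. By Jensen's inequality, it is non-negative if $V_f$ is concave. For $n=2$, one can take $\min\{H(S_1),H(S_2)\}$ for the redundancy, which leads to $\min\{H(S_1\mid S_2),H(S_2\mid S_1)\}$ for the synergy. Both are concave. The general construction also uses minima of conditional entropies.

\begin{proof}
\emph{Step 1: Concave building blocks.} For non-empty $\bw\subseteq[n]$, define
\[
K_\bw:=\sum_{\ba\subseteq\bw}(-1)^{|\bw\setminus\ba|}H(S_\ba),\qquad
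M_\bw:=\min_{i\in\bw}\ \sum_{\ba\subseteq\bw\setminus\{i\}}H(S_i\mid S_\ba).
\]
M\"obius inversion gives $H(S_\ba)=\sum_{\bw\neq\emptyset}K_\bw\,u_\bw(\ba)$. For each $i\in\bw$, pairing $\ba$ with $\ba\cup\{i\}$ gives
\begin{equation}\label{eq:K}
K_\bw=\sum_{\ba\subseteq\bw\setminus\{i\}}(-1)^{|\bw\setminus\ba|-1}H(S_i\mid S_\ba).
\end{equation}
Hence $M_\bw$ and $M_\bw+K_\bw$ are both minima of non-negative combinations of conditional entropies. Conditional entropy is concave in the joint distribution, so both functions are concave.

\emph{Step 2: A linear relation between parthood distributions.} Let $\B_\bw$ be the set of $f\in\B_n$ with $f(\ba)=f(\ba\cap\bw)$ for all $\ba$, and let $r_\bw:=\sum_{i\in\bw}x_i$. For $g\in\B_\bw$, the function $r_\bw-g$ is monotone, and its non-zero level sets belong to $\B_\bw$. Put
\[
\omega_\bw(f):=\sum_{g\in\B_\bw}\Bigl(\one[f=g]+\lambda_f(r_\bw-g)-\sum_{i\in\bw}\one[f=x_i]\Bigr).
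\]
By~\eqref{eq:levels}, we have $\sum_f\omega_\bw(f)\,f=0$. Moreover, $\omega_\bw(f)=0$ for $f\notin\B_\bw$, and $\omega_\bw(f)\geq1$ for $f\in\B_\bw\setminus\{x_1,\ldots,x_n\}$.

\emph{Step 3: The PID.} Use~\eqref{eq:jensen} with
\begin{equation}\label{eq:V}
V_f:=\sum_{\emptyset\neq\bw\subseteq[n]}\bigl(\one[f=u_\bw]\,K_\bw+\omega_\bw(f)\,M_\bw\bigr).
\end{equation}
By Steps~1 and~2, $\sum_fV_f\,f(\ba)=H(S_\ba)$, which yields~\eqref{eq:consistency}. The definition involves only entropies and does not depend on the numbering of the sources, so \textbf{REI} and \textbf{SYM} hold.

If $f\notin\{x_1,\ldots,x_n\}$, each summand of~\eqref{eq:V} is either a non-negative multiple of $M_\bw$ or, when $f=u_\bw$, equal to $(\omega_\bw(f)-1)M_\bw+(M_\bw+K_\bw)$. So $V_f$ is concave and $\Pi(f;T)\geq0$.

Suppose that $S_k$ is constant and that $f$ cuts an edge $(\ba,k)$. Only sets $\bw$ with $f\in\B_\bw$ contribute to~\eqref{eq:V}, and all of them contain $k$. For these sets $M_\bw=0$, and $K_\bw=0$ by~\eqref{eq:K}. The same holds under each conditional distribution, which proves \textbf{NS}.

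Finally, let the sources be independent fair bits and $T=\bS$. Then $\Pi(f;T)=V_f(p_\bS)$, with $M_\bw=2^{|\bw|-1}$ and with $K_\bw=0$ for $|\bw|\geq2$. Every atom other than $x_1,\ldots,x_n$ is therefore at least $M_{[n]}\geq2$. The sum~\eqref{eq:consistency} for $I(S_i;T)=1$ contains $\theta_1$ and contains no $x_j$ with $j\neq i$, so $\Pi(x_i;T)\leq-1$. This proves \textbf{ND} and shows that every $x_i$ is signed.
\end{proof}

\subsection{The Constructions for Theorem~\ref{thm:id}}\label{app:id}

Let $\Pi^0$ be the PID of Williams and Beer~\cite{williams2010}, which has non-negative atoms and satisfies \textbf{REI} and \textbf{SYM}. Both of our PIDs agree with $\Pi^0$ when $T$ is not a function of $\bS$.

To define them when $T$ is a function of $\bS$, put $J:=I(\bS;T)$, $J_i:=I(S_i;T)$ and $\delta_i(\ba):=\one[\ba=\{i\}]$. Write $\langle g\rangle$ for the vector that assigns $1$ to the atom $g$ and $0$ to all others. The pointwise products $f\theta_2$ are parthood distributions, as are $\theta_2+\delta_i$ and $\theta_1-\delta_i$. Define
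\begin{align}
\Pi^{\mathrm{IID}}&:=\sum_f\Pi^0(f;T)\langle f\theta_2\rangle+\sum_iJ_i\bigl(\langle\theta_2+\delta_i\rangle-\langle\theta_2\rangle\bigr),\label{eq:iid}\\
\Pi^{\mathrm{ID}}&:=\sum_f\Pi^0(f;T)\langle f\theta_2\rangle+J\bigl(\langle\theta_1\rangle-\langle\theta_2\rangle\bigr)+\sum_i(J-J_i)\bigl(\langle\theta_1-\delta_i\rangle-\langle\theta_1\rangle\bigr).\label{eq:id}
\end{align}

\emph{Consistency and signs.} In~\eqref{eq:consistency}, the first sum contributes $I(\ba;T)$ if $|\ba|\geq2$ and zero otherwise. In both formulas, the remaining terms contribute $J_i$ at $\ba=\{i\}$ and zero at all sets that are not singletons. So both are PIDs, and they satisfy \textbf{REI} and \textbf{SYM} by construction. Since $0\leq J_i\leq J$, only $\theta_2$ can be negative in~\eqref{eq:iid}, and only $\theta_1$ and $\theta_2$ in~\eqref{eq:id}.

\emph{Identity properties.} The target $(S_i,S_j)$ is a function of $\bS$. In~\eqref{eq:iid}, every pairwise redundancy is zero, which gives \textbf{IID}. In~\eqref{eq:id}, we have $I_\cap(\{i\},\{j\};T)=J_i+J_j-J$. For $T=(S_i,S_j)$ this equals $I(S_i;S_j)$, which gives \textbf{ID}.

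\emph{Non-degeneracy.} We use the link between atoms and secret sharing~\cite{rauh2017}. Given $f$, share a fair bit $X$ as in~\cite{ito1989}: for each minimal set with $f(\ba)=1$, independently give its members uniformly random bits whose parity is $X$. Let $T:=(X,X')$, where $X'$ is a fair bit independent of everything else. Then $I(\ba;T)=f(\ba)$, and $T$ is not a function of $\bS$, so both PIDs agree with $\Pi^0$. By~\eqref{eq:consistency}, the atoms of $\Pi^0$ express $f$ as a convex combination of $\{0,1\}$-valued functions. This forces $\Pi^0(f;T)=1$, so \textbf{ND} holds. \qed

\begin{thebibliography}{99}

\bibitem{williams2010}
P.~L. Williams and R.~D. Beer. Nonnegative decomposition of multivariate information. arXiv:1004.2515, 2010.

\bibitem{gutknecht2021}
A.~J. Gutknecht, M.~Wibral and A.~Makkeh. Bits and pieces: understanding information decomposition from part-whole relationships and formal logic. \emph{Proc. R. Soc. A} 477, 2021. arXiv:2008.09535.

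\bibitem{bertschinger2013}
N.~Bertschinger, J.~Rauh, E.~Olbrich and J.~Jost. Shared information---new insights and problems in decomposing information in complex systems. \emph{Proc. European Conference on Complex Systems 2012}, 2013. arXiv:1210.5902.

\bibitem{finn2018}
C.~Finn and J.~T. Lizier. Pointwise partial information decomposition using the specificity and ambiguity lattices. \emph{Entropy} 20(4):297, 2018.

\bibitem{matthias2025}
P.~H. Matthias, A.~Makkeh, M.~Wibral and A.~J. Gutknecht. Novel inconsistency results for partial information decomposition. arXiv:2512.16662, 2025.

\bibitem{rauh2014}
J.~Rauh, N.~Bertschinger, E.~Olbrich and J.~Jost. Reconsidering unique information: towards a multivariate information decomposition. \emph{Proc. IEEE ISIT}, 2014. arXiv:1404.3146.

\bibitem{liardi2026}
A.~Liardi, K.~J.~A. Down, G.~Blackburne, M.~Neri and P.~A.~M. Mediano. The mathematical landscape of partial information decomposition: a comprehensive review of properties and measures. arXiv:2603.06678, 2026.

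\bibitem{gutknecht2026}
A.~J. Gutknecht. Partial information decomposition when some sources are known: a source chain rule and a no-go theorem. arXiv:2610.33743, 2026.

\bibitem{harder2013}
M.~Harder, C.~Salge and D.~Polani. Bivariate measure of redundant information. \emph{Phys. Rev. E} 87:012130, 2013.

\bibitem{ince2017}
R.~A.~A. Ince. Measuring multivariate redundant information with pointwise common change in surprisal. \emph{Entropy} 19(7):318, 2017.

\bibitem{makkeh2021}
A.~Makkeh, A.~J. Gutknecht and M.~Wibral. Introducing a differentiable measure of pointwise shared information. \emph{Phys. Rev. E} 103:032149, 2021.

\bibitem{rauh2017}
J.~Rauh. Secret sharing and shared information. \emph{Entropy} 19(11):601, 2017. arXiv:1706.06998.

\bibitem{ito1989}
M.~Ito, A.~Saito and T.~Nishizeki. Secret sharing scheme realizing general access structure. \emph{Electronics and Communications in Japan, Part III} 72(9):56--64, 1989.

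\end{thebibliography}

\end{document}
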